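# Neighborhood Stability When Every Agent Has at Most One Favorite

Claude

*Autonomous unpublished manuscript*

**Abstract.** An assignment of agents to the vertices of a seat graph is *neighborhood stable* if no two adjacent agents both gain by swapping. Aziz, Lisowski, Suzuki and Vollen asked which seat graphs admit such an assignment under all binary preferences. We ask which preferences admit one on all seat graphs, and study the case in which each agent approves at most one other agent. In this case we show that if the preference graph has at most one odd directed cycle, then every seat graph admits a neighborhood stable assignment. Any two odd cycles, taken on their own, fail on a complete bipartite graph, and deciding existence is NP-complete even when the preference graph consists of directed triangles. Still with at most one approval per agent, any number of odd cycles can be accommodated if the seat graph is planar or has no induced $K_{2,3}$. In both positive cases, the assignment can be computed in polynomial time.

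## 1 Introduction

A company is about to move to a new building. Each employee may name one colleague whose desk she would like to be next to. These wishes need not be returned, and several employees may name the same person. The office manager knows that two people at adjacent desks will trade places if the trade grants both of their wishes. She has collected the wishes, but the floor plan has not yet been drawn. Can she promise that, whatever the plan turns out to be, she will find an allocation in which no neighbors want to trade?

This is an instance of the seat arrangement problem of Bodlaender et al. [4], in which agents occupy the vertices of a *seat graph* and derive utility from their neighbors. The manager's goal is *neighborhood stability*, introduced by Aziz, Lisowski, Suzuki and Vollen [1]. They show that under binary preferences it can always be achieved on paths and cycles, but not on $K_{t,t}$ for odd $t\ge 3$.

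The guiding question of [1] fixes the seat graph and quantifies over preferences. The manager needs the opposite order. Guarantees of this kind are known for symmetric preferences, where a welfare-maximizing assignment is stable, and for acyclic preferences, where agents can choose seats one after another [1, 5]. Neither argument applies to a cycle of unreturned wishes. We therefore ask:

> *Which preference graphs admit a neighborhood stable assignment on every seat graph?*

We study this question for *single-approval* preferences, in which each agent approves at most one other agent. This is the simplest setting in which such cycles occur. Restricting swaps to neighbors is essential here, since a directed 6-cycle has no assignment to two disjoint triangles that is stable against all swaps [11], [1, Example 2].

**Contributions.** For single-approval preferences, the answer depends on parity. Our main result (Theorem 3) is that if the preference graph has at most one odd directed cycle, then a neighborhood stable assignment exists on every seat graph and can be found in polynomial time.

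The bound cannot be raised: the agents of any two odd cycles have no neighborhood stable assignment on a balanced complete bipartite graph (Theorem 1). This gives a characterization. In a population with single-approval preferences, every subgroup can be seated on every seat graph of its size if and only if there is at most one odd cycle (Corollary 1). With many odd cycles, deciding existence is NP-complete (Theorem 2).

We then give two further sufficient conditions. First, every single-approval profile has a neighborhood stable assignment on each seat graph with no $K_{3,3}$ minor, and on each seat graph with no induced $K_{2,3}$ (Theorem 4). This covers planar, chordal and claw-free graphs, and settles the single-approval case of the question in [1] about trees and grids. Second, if all directed cycles are even, only the agents on those cycles need to be limited to one approval (Theorem 5). That result extends the feedback vertex set condition of [1].

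### Related Work

Besides [1], the closest work is that of Bullinger and Suksompong [5] on jump stability, where agents move to vacant seats and utilities decay with distance. Their Theorem 4.3 determines which profiles with at most one friend per agent have a jump stable assignment when the seat graph is a cycle. We borrow the outline of their proof. They place the preference cycles so that their members stay put however the others are seated, using another agent to occupy a critical seat where needed, and then let the remaining agents choose in topological order. Our work lies in carrying out the first step in an arbitrary graph, and in handling a last odd cycle for which that step is unavailable.

Berriaud et al. [2] study stability against arbitrary swaps on paths and cycles. For binary preferences on paths, they prove existence when swaps have range at most two. The complexity of stability against arbitrary swaps is treated in [4, 6, 11], and local swaps in Schelling games in [3]. Odd cycles also govern existence in the stable roommates problem [9, 12], although both the cycles and the blocking pairs are defined differently there.

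Our main graph-theoretic lemma concerns graphs in which every path with at most $k$ vertices extends to a cycle of length $k+1$. It is related to the theorem of Chartrand and Kronk [7] on graphs in which every path extends to a Hamiltonian cycle, and to the randomly cyclic digraphs of [8]. In those settings, paths with as many vertices as the target cycle must also close up, which we cannot assume. The device of moving a chord around a cycle comes from this line of work.

## 2 Preliminaries

We use the model of [1]. There is a set $\mathcal A$ of $n$ agents and an undirected *seat graph* $G=(V,E)$ with $|V|=n$. We write $N(v)$ for the set of neighbors of a seat $v$. The *preference graph* $\mathcal P$ is a loopless directed graph on $\mathcal A$, in which an arc $i\to j$ means that $i$ *approves* $j$. We then call $i$ an *admirer* of $j$. A set of agents is *independent* if no arc joins two of its members.

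An *assignment* is a bijection $\pi:\mathcal A\to V$. The utility of an agent is the number of agents she approves on seats adjacent to hers. Agent $i$ *envies* $j$ if exchanging their seats strictly increases the utility of $i$. Two agents who envy each other form a *blocking pair*.

**Definition 1.** An assignment is *neighborhood stable* if no blocking pair occupies adjacent seats. A preference graph on $n$ agents is *universal* if it has a neighborhood stable assignment on every seat graph with $n$ vertices.

We call $\mathcal P$ *single-approval* if all its out-degrees are at most one. If $i$ approves exactly one agent, that agent is her *favorite*. A *ring* is a directed cycle each of whose members approves only her successor. It is *odd* or *even* according to its length, and length two is allowed. In a single-approval preference graph, all directed cycles are rings and they are pairwise disjoint.

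An agent is *content* if she is adjacent to everyone she approves. A content agent envies nobody. We use the following observation throughout.

**Observation 1.** *Let $j$ be the favorite of $i$. If $i$ envies an adjacent agent $h$, then the seat of $h$ is a common neighbor of the seats of $i$ and $j$.*

Indeed, $i$ is not adjacent to $j$ before the swap, so $h\ne j$. Thus $j$ does not move, and she must be adjacent to the new seat of $i$.

**Example 1.** Let $G=K_{3,3}$. If $\mathcal P$ is a directed 6-cycle, then seating its members alternately on the two sides makes everyone content. If $\mathcal P$ consists of two directed triangles, then each side holds two members of the same triangle, one of whom approves the other. This gives one agent on each side who wants to cross over, and these two form a blocking pair.

## 3 Non-Existence Results

Example 1 extends to all complete bipartite seat graphs.

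**Theorem 1.** *A single-approval preference graph has a neighborhood stable assignment on $K_{p,q}$, where $1\le p\le q$, if and only if it has an independent set of size $p$. In particular, a disjoint union of directed cycles of which at least two are odd has no neighborhood stable assignment on $K_{\lfloor n/2\rfloor,\lceil n/2\rceil}$.*

*Proof.* An agent fails to be content exactly when she has a favorite on her own side. Two such agents on opposite sides form a blocking pair. Conversely, if everyone on one side is content, then every edge has a content end. An assignment is therefore neighborhood stable if and only if one of the sides holds an independent set of agents. This proves the first statement.

For the second, the largest independent set in a disjoint union of cycles, $s$ of which are odd, has size $(n-s)/2$. This is less than $\lfloor n/2\rfloor$ when $s\ge2$. ∎

The same obstruction leads to computational hardness.

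**Theorem 2.** *Deciding whether a neighborhood stable assignment exists is NP-complete, even if $\mathcal P$ is a disjoint union of directed triangles.*

*Proof.* Membership in NP is clear. We reduce from the NP-complete problem of deciding whether the vertices of a graph $F$ of order $3q$ can be partitioned into triangles [10].

Add $q+1$ isolated vertices to $F$, and call the resulting vertex set $L$. Form $G$ by joining every vertex of $L$ to every vertex of a new independent set $R$ of size $2q+2$. Let $\mathcal P$ consist of $2q+1$ rings of length three.

In every assignment, $R$ holds two members of one ring, and hence an agent whose favorite is also on $R$. She forms a blocking pair with any agent on $L$ who is not content, since the favorite of such an agent is on $L$. Every edge has an end in $L$. So an assignment is neighborhood stable if and only if all agents on $L$ are content.

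If they are, then the members of each ring who sit on $L$ are pairwise adjacent. This partitions $L$ into at most $2q+1$ cliques of size at most three. The added vertices account for $q+1$ of these cliques, so the others partition $F$ into triangles.

Conversely, given such a partition, seat $q$ rings on its triangles. Seat each other ring with one member on an added vertex and two on $R$. Then all agents on $L$ are content. ∎

## 4 Neighborhood Stability on Arbitrary Seat Graphs

We now show that every single-approval counterexample contains two odd cycles.

**Theorem 3.** *If $\mathcal P$ is single-approval and has at most one odd directed cycle, then on every seat graph a neighborhood stable assignment exists and can be computed in polynomial time.*

Two odd rings induce exactly their disjoint union, so Theorems 1 and 3 give the following.

**Corollary 1.** *All induced subgraphs of a single-approval preference graph are universal if and only if it has at most one odd directed cycle. A disjoint union of directed cycles is universal if and only if at most one of the cycles is odd.*

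We begin with the idea of the proof. If a ring of length $k$ is seated along a path, only its last member can fail to be content. By Observation 1, the only empty seats next to her that she could want are those that close the path into a cycle of length $k+1$. We show that if every attempt meets this obstacle, then the graph is very restricted. For even $k$, the remaining graphs can be handled directly. For odd $k$, they require an argument involving all the agents that are left, which is why we can afford one odd ring.

### 4.1 Settled Partial Assignments

A *partial assignment* $\sigma$ places some of the agents on distinct seats. The other agents are *unseated*, the other seats are *free*, and $H$ denotes the subgraph of $G$ induced by the free seats. A ring is unseated if all its members are.

**Definition 2.** A partial assignment $\sigma$ is *settled* if, in every assignment extending $\sigma$, no agent seated by $\sigma$ belongs to an adjacent blocking pair.

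The empty partial assignment is settled, and a settled assignment of all agents is neighborhood stable. We say that a settled $\sigma$ can be *enlarged* if we can seat at least one more agent and obtain a settled partial assignment. To verify an enlargement, it is enough to check the edges of $H$ that have a newly occupied end.

The first lemma is the argument used for acyclic preferences in [5, Theorem 4.2] and [1, Theorem 4].

**Lemma 1.** *Let $\sigma$ be settled. If some unseated agent approves no unseated agent, then $\sigma$ can be enlarged. Hence, if the unseated agents induce an acyclic graph, $\sigma$ extends to a neighborhood stable assignment.*

*Proof.* Give this agent a free seat adjacent to as many agents she approves as possible. A swap with anyone seated later moves none of those agents, and takes her to a seat that she could have chosen. So she does not gain from it. ∎

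**Definition 3.** A path $v_1\dots v_j$ in $H$ with $1\le j\le k$ is *$k$-good* if at least one of the following holds:

- (G1) all neighbors of $v_j$ in $H$ lie on the path;
- (G2) $j=k$, and $v_1$ is adjacent to $v_k$;
- (G3) $j=k$, and all common neighbors of $v_1$ and $v_k$ in $H$ lie on the path.

**Lemma 2.** *Let $\sigma$ be settled, let $a_1\to\dots\to a_k\to a_1$ be an unseated ring, and let $v_1\dots v_j$ be a $k$-good path. Then seating $a_i$ on $v_i$ for all $i\le j$ enlarges $\sigma$.*

*Proof.* The agents $a_1,\dots,a_{j-1}$ are content. Under (G1), these are the only neighbors of $a_j$ on seats of $H$. Under (G2), $a_j$ is content too. Under (G3), Observation 1 shows that any neighbor on a seat of $H$ whom $a_j$ envies is content. ∎

### 4.2 Finding Good Paths

Fix $k$. To *probe* a path of $H$ with at most $k$ vertices, we extend it at its last vertex, in any way, until it has $k$ vertices or cannot be extended. If the result is $k$-good, the probe *succeeds*. Otherwise, the result has $k$ vertices and its ends have a common neighbor outside it. A failed probe thus returns a cycle of length $k+1$ that contains the original path.

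**Lemma 3.** *Let $k\ge5$, and let $K$ be a component of $H$ that is neither bipartite nor a cycle of length $k+1$. Then $K$ has a $k$-good path, and one can be found in polynomial time.*

*Proof.* We describe $O(k)$ probes and show that, if all of them fail, we can construct a cycle of length $k$. Such a cycle gives a path satisfying (G2). Assume therefore that every probe below fails, and write $m=k+1$.

**Claim 1.** *Let $c_0,c_1,c_2,c_3$ be consecutive vertices of an $m$-cycle $C$ in $K$, and let $x\in K$ be a neighbor of $c_0$ outside $C$. Then $x$ and $c_3$ have a common neighbor in $K$.*

*Proof of Claim.* Probe the path that starts with $x,c_0$ and follows $C$ away from $c_1$ until it reaches $c_3$. It has exactly $k$ vertices, so its ends have a common neighbor. ∎

Let $D$ be a shortest odd cycle of $K$, and let $\ell$ be its length. Then $D$ has no chord, and every closed walk of odd length in $K$ has length at least $\ell$.

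*Case 1: $\ell=3$.*

Probe a path through the three vertices of $D$. Deleting the middle one from the resulting $m$-cycle leaves a $k$-cycle.

*Case 2: $\ell>m$.*

Probe a subpath of $D$ with $k$ vertices. The resulting $m$-cycle is shorter than $D$, so $m$ is even and $k$ is odd. Replacing the subpath by the two edges that close it turns $D$ into a closed walk of odd length $\ell-k+3<\ell$. This is a contradiction.

*Case 3: $\ell=m$.*

Here $m$ is odd, so $m\ge7$. Since $K$ is connected and is not the cycle $D$, we can write $D=d_0\dots d_{m-1}$ so that $d_0$ has a neighbor $x$ outside $D$. Applying Claim 1 in both directions gives a walk of length four from $d_{m-3}$ through $x$ to $d_3$. Together with $d_3d_4\dots d_{m-3}$, it forms a closed walk of odd length $m-2$. This is again a contradiction.

*Case 4: $5\le\ell\le k$.*

Probe a path that runs along $D$ through all its vertices. We obtain a cycle $C=c_0\dots c_{m-1}$ with a chord $c_0c_j$, where $j=\ell-1$ is even and $4\le j\le m-2$. Indices are taken modulo $m$.

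We first show that $c_1c_{j+1}$ is also an edge. Probe the path
$$c_2,\dots,c_j,\ c_0,\ c_{m-1},\dots,c_{j+1},$$
which consists of the $k$ vertices of $C$ other than $c_1$. Some vertex closes it into an $m$-cycle $C'$. Suppose this vertex is not $c_1$. Then $c_1$ is a neighbor of $c_0$ outside $C'$, and $c_0,c_j,c_{j-1},c_{j-2}$ are consecutive on $C'$. By Claim 1, $c_1$ and $c_{j-2}$ have a common neighbor. With the path $c_1\dots c_{j-2}$, this gives a closed walk of odd length $j-1<\ell$, which is impossible.

So the closing vertex is $c_1$, and $c_1c_{j+1}$ is an edge. Repeating the argument shows that $c_ic_{i+j}$ is an edge for every $i$.

Next we show that $2j\le m$. Let $r=m-j\ge2$, and note that $c_ic_{i+r}$ is an edge for every $i$. Suppose $r<j$. If $r$ is even, then $c_0c_1\dots c_r$ is an odd cycle shorter than $D$. If $r$ is odd, then $c_0,c_r,c_{2r},c_{2r+1},\dots,c_m$ is a closed walk of odd length $j-r+2<\ell$. Both are impossible, so $2j\le m$.

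Finally, consider
$$c_0,c_j,\ c_{j+1},c_1,\ c_2,c_{j+2},\ \dots,\ c_{j-2},c_{2j-2},\ c_{2j-1},\dots,c_{m-1},\ c_0 .$$
This walk crosses the chords $c_ic_{i+j}$ for $i=0,\dots,j-2$, forwards for even $i$ and backwards for odd $i$, and then follows $C$. Since $j$ is even and $2j\le m$, it is a cycle through all vertices of $C$ except $c_{j-1}$. Its length is $k$. ∎

### 4.3 Even Rings

**Lemma 4.** *If $\sigma$ is settled and some even ring is unseated, then $\sigma$ can be enlarged in polynomial time. The agents outside the ring may have arbitrary binary preferences.*

*Proof.* Let the ring be $a_1\to\dots\to a_k\to a_1$, and let $K$ be a component of $H$. Probe a single vertex of $K$. If the probe succeeds, as it always does for $k=2$, apply Lemma 2. Otherwise $k\ge4$, and $K$ contains a cycle of odd length $k+1$.

*Case 1: $K$ is a cycle of length $k+1$.*

There are at least $k+1$ unseated agents, so we can pick one, $z$, outside the ring. Fix a direction around $K$. Consider the $k(k+1)$ ways of seating $z$ and the ring on $K$ so that the ring members appear in their cyclic order. Each determines the utility of $z$, because $K$ is a component of $H$. Choose one that maximizes this utility.

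Let $a$ be the agent immediately before $z$. All other ring members are content, so only $a$ and $z$ could form a blocking pair on an edge of $K$. Swapping them produces another of the seatings considered, so $z$ does not gain.

*Case 2: $K$ is not a cycle of length $k+1$.*

If $k\ge6$, apply Lemmas 3 and 2. If $k=4$ and $K$ has a 4-cycle, apply Lemma 2.

Suppose $k=4$ and $K$ has no 4-cycle. As $K$ is connected and properly contains a 5-cycle, it has a vertex $v$ of degree at least three. Seat $a_1$ on $v$, and $a_2,a_3,a_4$ on three neighbors of $v$ in $K$. Then $a_1$ and $a_4$ are content. Two neighbors of $v$ have no common neighbor in $H$ besides $v$. Hence, among their neighbors on seats of $H$, the agents $a_2$ and $a_3$ can envy only the content agent $a_1$. ∎

### 4.4 The Odd Ring

Lemma 3 does not cover rings of length three, and it is false for them. For instance, replacing each vertex of a 5-cycle by two non-adjacent copies gives a graph with no 3-good path. The next lemma deals with such graphs. It leaves one ring member without her favorite, and fills the adjacent seats she wants with agents who do not want hers.

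**Lemma 5.** *Suppose every agent has a favorite, and $\mathcal P$ has exactly one ring, of length three. If $G$ is triangle-free and not bipartite, then a neighborhood stable assignment can be computed in polynomial time.*

*Proof.* As $G$ is triangle-free, every neighborhood is an independent set, and adjacent seats have disjoint neighborhoods. Let $\mu$ be the least positive number of common neighbors of two distinct seats. Fix distinct seats $u,u'$ for which $W=N(u)\cap N(u')$ has size $\mu$, and fix $w_0\in W$.

**Claim 2.** $n\ge5\mu$.

*Proof of Claim.* Let $D=d_0\dots d_{\ell-1}$ be a shortest odd cycle, so $\ell\ge5$. Each set $W_i=N(d_{i-1})\cap N(d_{i+1})$ contains $d_i$, and so has size at least $\mu$. Replacing $d_i$ by any $x\in W_i$ gives a shortest odd closed walk, which must be a chordless cycle. Also, $x$ is not adjacent to $d_i$. Thus the neighbors of $x$ on $D$ are exactly $d_{i-1}$ and $d_{i+1}$. This pair determines $i$, so the sets $W_i$ are pairwise disjoint. ∎

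There are three ways to label the ring as $a\to b\to c\to a$, and we choose one below. Given a labeling, the *depth* of an agent is the length of the directed path from her to $c$.

Seat $c$ on $u$, $b$ on $w_0$ and $a$ on $u'$. Then $a$ and $b$ are content. We seat the other agents one at a time, each after her favorite, subject to two rules:

- (R1) When an agent is seated, either she is content, or her seat and her favorite's seat have no free common neighbor.
- (R2) If an agent is seated on $W$, then her favorite sits outside $N(u)$.

A content agent obeys both rules, since $W\subseteq N(u)$ and $N(u)$ is independent.

Any assignment completed under these rules is neighborhood stable. To see this, first take an adjacent pair that contains none of $a,b,c$. By (R1) and Observation 1, the member seated earlier does not envy the other. The only remaining candidates for blocking consist of $c$ and an agent on $W\setminus\{w_0\}$. By (R2), that agent does not gain by moving to $u$.

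**Claim 3.** *Suppose the rules have been obeyed so far. Let $Z$ be a set of unseated agents who have no admirers and whose favorites are seated outside $N(u)$. If $W$ has at most $|Z|$ free seats, then the assignment can be completed under the rules.*

*Proof of Claim.* Take the unseated agents outside $Z$ in order of depth. Seat each next to her favorite if possible, and otherwise on a free seat outside $W$. Such a seat exists, because more than $|Z|$ seats are free. Then seat each agent of $Z$ next to her favorite if possible, and otherwise anywhere. Every step obeys both rules. ∎

We now distinguish two cases, according to the size of a largest matching in $\mathcal P$.

*Case 1: $\mathcal P$ has a set $M$ of $\mu$ pairwise vertex-disjoint arcs.*

Since $n\ge5$, some ring member has an admirer outside the ring. Two of the labelings call this member $a$ or $c$. As $M$ contains at most one arc of the ring, we can choose one of these two for which $(c,a)\notin M$.

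We run the following procedure, and stop as soon as $W$ is full. Claim 3 with $Z=\emptyset$ then finishes the assignment. Suppose for a contradiction that $W$ never becomes full.

First, seat on $W$ all admirers of $a$ and $c$ that lie outside the ring. They are content, and there is at least one of them. We maintain the following invariant, which holds at this point:

> $(*)$ There are at most as many occupied seats outside $W$ as in $W$.

Next, while possible, pick an unseated agent $z$ who has an admirer and whose favorite is seated, say on $p$. Let $z'$ be an admirer of $z$, chosen with $(z',z)\in M$ if there is one. She is unseated, since $z$ is. Let $w\in W$ be free.

- If $p$ and $w$ have a free common neighbor, seat $z$ there and seat $z'$ on $w$. Both are content.
- Otherwise, seat $z$ on $w$. This obeys (R1). If $p$ were in $N(u)$, then $p$ and $w$ would have at least $\mu$ common neighbors, all occupied and all outside $W$. By $(*)$, fewer than $\mu$ seats outside $W$ are occupied. So (R2) holds as well.

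Both steps preserve $(*)$. When no such $z$ remains, every agent with an admirer is seated, since otherwise an unseated one of least depth could be picked.

Now take any arc $(z',z)\in M$ with $z$ not on $W$. If $z\in\{a,c\}$, then $z'$ is $b$ or lies outside the ring, so $z'$ is on $W$. Otherwise $z$ was seated by the first kind of step, and again $z'$ is on $W$. Each of the $\mu$ arcs of $M$ therefore has an end on $W$. So $W$ is full, a contradiction.

*Case 2: $\mathcal P$ has at most $\mu-1$ pairwise vertex-disjoint arcs.*

In particular, $\mu\ge2$. Let $I$ be the set of agents who have an admirer. Under any labeling, each agent in $I\setminus\{a\}$ has an admirer whose depth is one greater. Choosing one such admirer for each of these agents with a given parity of depth yields disjoint arcs. Hence $I$ contains at most $\mu$ agents of each parity, and by Claim 2 at least $3\mu$ agents lie outside $I$.

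Over the three labelings, each ring member takes each of the depths $0,1,2$. So every agent has even depth under at least one labeling. We can therefore choose a labeling for which the set
$$Z=\{z\notin I:\ \text{the favorite of $z$ has even depth}\}$$
has size at least $\mu$.

Every seat in $N(u)$ has at least $\mu$ neighbors in $N(w_0)$, and every seat in $N(w_0)$ has at least $\mu$ neighbors in $N(u)$. For seats other than $u$ and $w_0$, this follows from the definition of $\mu$. For $u$, it holds because $W\subseteq N(u)$. For $w_0$, it holds because $w_0$ shares at least $\mu$ neighbors with any other seat of $W$.

Seat the remaining agents of $I$ in order of depth, each next to her favorite, using $N(w_0)$ for even depths and $N(u)$ for odd depths. The seats of $a,b,c$ agree with this pattern. A suitable seat is always free, as the two neighborhoods are disjoint and each receives at most $\mu$ agents. All these agents are content, and the favorites of the agents in $Z$ sit outside $N(u)$. Claim 3 completes the assignment. ∎

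We can now assemble the algorithm. Call a settled partial assignment *reduced* if every unseated agent has an unseated favorite and every unseated ring is odd. For single-approval preferences, one that is not reduced can be enlarged by Lemma 1 or Lemma 4.

> **Algorithm 1: Neighborhood stable assignment with at most one odd ring**
>
> 1. Starting from the empty partial assignment, apply Lemmas 1 and 4 until it is reduced. If everyone is seated, stop.
> 2. Let $k$ be the length of the unseated ring.
> 3. If $H$ is bipartite, fill its smaller side with an independent set of unseated agents, and its other side with the rest.
> 4. Otherwise, if $k\ge5$ or $H$ has a triangle, find a $k$-good path, apply Lemma 2, and finish by Lemma 1.
> 5. Otherwise, apply Lemma 5 to the unseated agents and $H$.

*Proof of Theorem 3.* Suppose $n'>0$ agents are unseated after Step 1. Each has an unseated favorite, so they contain a ring. All their rings are odd, so by assumption there is exactly one.

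The unseated agents and $H$ form an instance of their own. Any neighborhood stable assignment for it completes the partial assignment to a neighborhood stable one, because the partial assignment is settled and no unseated agent approves a seated one.

In Step 3, deleting one ring member leaves a preference graph whose underlying graph is a forest on $n'-1$ vertices. It has an independent set of size $\lceil (n'-1)/2\rceil=\lfloor n'/2\rfloor$, which is enough to fill the smaller side of $H$. Each agent on that side has her favorite on the other side, so their seats have no common neighbor in $H$. By Observation 1, she envies no neighbor in $H$. Every edge of $H$ has an end on that side, so no edge carries a blocking pair.

In Step 4, if $k\ge5$, then a non-bipartite component of $H$ cannot be a cycle of even length $k+1$. Lemma 3 thus gives a $k$-good path. If $k=3$, the triangle gives one. Lemma 2 then seats at least one ring member, after which the unseated agents induce an acyclic graph and Lemma 1 applies.

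In Step 5, $k=3$ and $H$ is triangle-free and not bipartite, as Lemma 5 requires.

**Analysis of running time.** There are at most $n$ enlargements. Each needs at most a shortest odd cycle, $O(n)$ probes, a search for a cycle of length at most four, and a comparison of $O(n^2)$ seatings. Step 3 needs two 2-colorings. Step 5 needs the numbers of common neighbors, one maximum matching, and greedy placement. All of this takes polynomial time. ∎

## 5 Two Further Sufficient Conditions

### 5.1 Many Odd Rings

The counterexamples of Theorem 1 with two odd cycles all contain $K_{3,3}$. We show that every single-approval counterexample contains both a $K_{3,3}$ minor and an induced $K_{2,3}$.

**Theorem 4.** *Let $\mathcal P$ be single-approval. If $G$ has no $K_{3,3}$ minor, or if $G$ has no induced $K_{2,3}$, then a neighborhood stable assignment exists and can be computed in polynomial time.*

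*Proof.* It suffices to enlarge, in polynomial time, a reduced partial assignment that leaves someone unseated. Let $K$ be a component of $H$. Degrees and neighborhoods below refer to $K$, and two seats are *twins* if they have the same neighborhood.

**Claim 4.** *Suppose $K$ is triangle-free and no two of its seats have exactly one common neighbor. Then $K$ has no $K_{3,3}$ subgraph, and any two seats with at least three common neighbors are twins.*

*Proof of Claim.* In a triangle-free graph, every $K_{2,3}$ subgraph is induced. So the claim is immediate if $G$ has no induced $K_{2,3}$.

If $G$ has no $K_{3,3}$ minor, only the statement about twins needs proof. Let $s$ and $t$ have distinct common neighbors $x_1,x_2,x_3$, and suppose $y$ is adjacent to $s$ but not to $t$. For each $i$, the seats $y$ and $x_i$ have a common neighbor $r_i\ne s$. The set $\{y,r_1,r_2,r_3\}$ is connected. It avoids $s,t,x_1,x_2,x_3$, because $K$ is triangle-free and $y$ is not adjacent to $t$. Contracting it gives a $K_{3,3}$ minor, a contradiction. ∎

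*Case 1: Some unseated ring $a_1\to\dots\to a_k\to a_1$ has odd length $k\ge5$.*

By Lemmas 3 and 2, we may assume that $K$ is bipartite. After one probe, we may also assume that $K$ has a cycle of length $k+1$. Each side then has at least $(k+1)/2\ge3$ seats.

Some two seats $u,u'$ on the same side have at most two common neighbors. Otherwise Claim 4 would apply, and any two seats on the same side would be twins. Then $K$ would be complete bipartite and contain $K_{3,3}$, contrary to the claim.

Seat $a_k$ on $u$, $a_1$ on $u'$, and the other odd-indexed members on the same side. Seat the $(k-1)/2\ge2$ even-indexed members on the other side, so that they cover the common neighbors of $u$ and $u'$. For $i<k$, the favorite of $a_i$ is on the side opposite to hers, so $a_i$ envies no neighbor in $K$. The only neighbors in $K$ whom $a_k$ can envy are among these agents. So this is an enlargement.

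*Case 2: All unseated rings have length three.*

By Lemma 2, we may assume that $K$ has no 3-good path. Then $K$ has minimum degree at least two, is triangle-free, and has no two seats with exactly one common neighbor. In particular, Claim 4 applies. We find one of two configurations.

(A) Suppose some seat $u$ has exactly two neighbors, $v$ and $w$. Let $u'\ne u$ be a neighbor of $v$. Then $N(u)\cap N(u')=\{v,w\}$.

(B) Suppose all degrees are at least three. As $K$ has no $K_{3,3}$, no three seats are mutual twins. Take an edge $ww'$, and choose $p\in N(w)\setminus\{w'\}$ that is not a twin of $w'$. By Claim 4,
$$N(p)\cap N(w')=\{w,q\}$$
for some $q\ne w$. Choose $q'\in N(w')\setminus\{w,q\}$. It is not adjacent to $p$, so it is not a twin of $w$. Hence
$$N(q')\cap N(w)=\{w',p'\}$$
for some $p'\notin\{w',p\}$. The six seats are distinct, since $w',p,p'$ lie in $N(w)$ and $w,q,q'$ lie in the disjoint set $N(w')$.

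In either configuration, some two seats have exactly two common neighbors.

Suppose first that some unseated agent lies on no ring. Following favorites from her, we find an unseated ring $a\to b\to c\to a$ and an unseated admirer $z$ of $a$ outside it. Seat $a$ and $c$ on two seats with exactly two common neighbors, and seat $b$ and $z$ on those neighbors. Then $a,b,z$ are content, and the only neighbors in $K$ whom $c$ can envy are $b$ and $z$. This is an enlargement.

Otherwise, the unseated agents form disjoint rings of length three. Let $a\to b\to c\to a$ be one of them.

In configuration (A), seat $a,b,c$ on $u',v,u$, respectively. Only $c$ and the future occupant of $w$ could block. The favorite of that occupant will sit on a seat of $H$ other than $v$ and $w$. No such seat is adjacent to $u$, so the occupant of $w$ does not envy $c$.

In configuration (B), at least six seats are free, so there is a second unseated ring $a'\to b'\to c'\to a'$. Seat $a,b,c$ on $w',q,p$, and $a',b',c'$ on $w,p',q'$, respectively. Then $a,b,a',b'$ are content. By the two displayed equations, $c$ and $c'$ can envy no other neighbors in $K$.

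So we have an enlargement in every case. Apart from Lemma 3 and the probe, each search ranges over a bounded number of seats, so the running time is polynomial. ∎

Theorem 4 applies to all planar graphs and to grids of any dimension. It also applies to the role assignment scenario of [1] when each role takes part in at most two projects and roles are adjacent if they share a project. In that case no seat has three pairwise non-adjacent neighbors, so there is no induced $K_{2,3}$.

### 5.2 Agents with Many Approvals

Lemma 4 places no restriction on the agents outside the ring. This gives a condition for general binary preferences.

**Theorem 5.** *Let $\mathcal P$ be any preference graph, and let $X$ be a set of agents such that every directed cycle avoiding $X$ is an even ring of $\mathcal P$. If $G$ has at least $|X|$ vertices of degree one, then a neighborhood stable assignment exists. Given $X$, it can be computed in polynomial time.*

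*Proof.* As in [1], seat the agents of $X$ on vertices of degree one. A neighbor who swaps onto such a vertex acquires no new neighbor, so this partial assignment is settled. While the unseated agents contain a directed cycle, it is an even ring, and we apply Lemma 4. Lemma 1 then completes the assignment. ∎

The existence statement of [1, Theorem 4] is the case in which $X$ meets every directed cycle. Taking $X=\emptyset$ shows that $\mathcal P$ is universal whenever all its directed cycles are even rings, however many agents the others approve.

## 6 Conclusion

We have asked which preferences guarantee neighborhood stability regardless of the seat graph. When each agent has at most one favorite, failure requires two odd cycles in the preference graph, and any two odd cycles on their own can fail. It also requires the seat graph to have both a $K_{3,3}$ minor and an induced $K_{2,3}$.

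Three questions remain open. The first is whether every preference graph without an odd directed cycle is universal, with no bound on the out-degrees. The second is whether Theorem 4 extends to all seat graphs without an induced $K_{3,3}$, which by Example 1 would be the largest possible hereditary class. Finally, Corollary 1 does not decide whether a single-approval graph with several odd rings and additional agents is itself universal. Theorem 1 shows that an independent set of size $\lfloor n/2\rfloor$ is necessary, and we do not know whether it is sufficient.
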